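\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\tout}{t_{\mathrm{out}}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\BS}{BS}

\title{\bf Nearly Lossless Boundary Control of a 2D Channel Flow\\ at High Reynolds Number}
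\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blowing and suction can take almost all the kinetic energy out of a viscous flow as work, without turning it into heat. We study the incompressible Navier-Stokes equations in a periodic two-dimensional channel, with zero tangential velocity and controlled normal velocity on both walls. Fix two smooth velocity fields that vanish on the walls. For every large Reynolds number $R$, we construct open-loop inputs that steer the first toward the second in a short time, with total viscous dissipation and squared final $L^2$ error both $O(R^{-1}\log^2R)$. The net work of the actuators thus tends to the difference of the kinetic energies. When the two flow rates differ and the time is bounded, the dissipation estimate is optimal up to the logarithms. In that case, inputs with zero spatial mean dissipate at least $cR^{-1/3}$, and a single fixed pattern operated at bounded energy dissipates an amount bounded below independently of $R$. Our inputs contain a large, rapidly oscillating cross-flow, which empties a layer along each wall before any slip can build up in it.
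\end{abstract}

\section{Introduction}

A fluid between porous walls can lose kinetic energy in two ways. Viscosity turns the energy into heat, irreversibly. Pressure and convection carry it across the walls, where the actuators receive it as work. One might expect the first mechanism to be negligible at high Reynolds number, but suction itself revives it. Fluid that is drawn into a no-slip wall loses its tangential velocity in a thin layer, and the dissipation in that layer does not vanish with the viscosity \cite{DSW,TW}.

Belhadjoudja, Krsti\'c and Witrant \cite{BKW} proposed to base the control of channel flow on the second mechanism. For a fixed pattern of blowing and suction with zero mean, they write the energy flux through the walls as a cubic polynomial in the amplitude, discard the viscous term, and solve for the amplitude. Two other lines of work bear on this idea. The first concerns sustained operation. Bewley \cite{Bewley}, and Fukagata, Sugiyama and Kasagi \cite{FSK}, proved that the time-averaged net power needed to maintain a flow rate under blowing and suction is at least the laminar one; see also \cite{Floryan}. These bounds single out the laminar flow as the right target, but do not give the cost of getting there. The second concerns reachability. Global controllability with no-slip walls in bounded domains was recently established \cite{HLZ}, and it holds even with purely normal boundary velocities, by a theorem of Liao, L\"u, Wang and Zhang that is stated and reproved in \cite[Theorem 1.6]{HLZZ}. These results are at fixed viscosity, and their statements do not bound the energy dissipated along the way.

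We ask the question that the design of \cite{BKW} suggests: \emph{can a flow be steered by exchanging energy through the walls alone, with negligible help from viscosity?} To our knowledge, it has not been considered before. We answer it for smooth initial and target states that vanish on the walls and stay fixed as $R\to\infty$. Suppose that their flow rates differ and that the time is bounded. With the actuator of \cite{BKW} and bounded kinetic energy, the answer is no: the dissipation is bounded below independently of $R$. With arbitrary zero-mean inputs, it is at least $cR^{-1/3}$. But if the normal velocity on both walls is unrestricted, so that fluid may also be passed from one wall to the other, the answer is yes. The least dissipation then lies between $cR^{-1}$ and $CR^{-1}\log^2R$. Up to logarithms, any such transfer therefore dissipates no more than laminar flow does in unit time. In contrast with \cite{HLZ,HLZZ}, the target is reached only up to an error, which vanishes as $R\to\infty$.

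The construction has two ingredients. First, a uniform cross-flow has no gradient, and we use it to shake the fluid up and down $n$ times. A force acting near a wall creates a velocity of order $1/n$ before the fluid is expelled, so the total loss is of order $n\cdot n^{-2}$. This count is analogous to the quantum Zeno effect \cite{MS}. It reduces the problem to an inviscid one in the core of the channel, where only the \emph{average} slip on the two edges has to vanish. Second, we enforce this remaining condition by injecting vorticity in a pattern that later leaves with zero net flux at every instant. Flushing vorticity with a strong potential flow, through a fixed point and a time reversal, is Coron's return method \cite{Coron}; see also \cite{Glass}. Uniform translations were used in \cite{NR} to carry a fluid through the support of a body force. The wall cutoff and the test on a strip of viscous thickness go back to Kato \cite{Kato}.

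\textbf{Notation.} We set $\T:=\mathbb{R}/L\mathbb{Z}$, $\Omega:=\T\times(0,1)$, $\Omega_d:=\T\times(d,1-d)$ and $\Cyl:=\T\times\mathbb{R}$. The average in $x$ is $\av{\cdot}$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $\nabla^\perp\theta:=(\theta_y,-\theta_x)$ and $\curl\w:=\partial_xw_2-\partial_yw_1$. A \emph{gradient} is the gradient of a function that is periodic in $x$. A \emph{state} is a smooth divergence-free field on $\overline\Omega$ that vanishes on the walls $y=0$ and $y=1$.

\section{Problem statement and main results}

\subsection{Problem statement}

The velocity $\W=(U,V)$ and the periodic part $p$ of the pressure satisfy
\begin{equation}\label{NS}
\W_t-\nu\Delta\W+(\W\cdot\nabla)\W+\nabla p=a\e_1,\qquad \nabla\cdot\W=0\qquad\text{in }(0,T)\times\Omega,
\end{equation}
where $\nu:=1/R$. The imposed pressure gradient is $a:=a_0/R$ with $a_0\geq0$ fixed, so that the Poiseuille flow $\bar\W:=(\frac{a_0}{2}y(1-y),0)$ does not depend on $R$. The boundary conditions are
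\begin{equation}\label{BC}
\W(t,x,0)=(0,V^-(t,x)),\qquad \W(t,x,1)=(0,V^+(t,x)).
\end{equation}
Conservation of mass requires only $\av{V^-}=\av{V^+}$. This common value equals $\av{V}$ at every height, and we call it the \emph{cross-flow}. The actuator of \cite{BKW} is the special case
\begin{equation}\label{pattern}
V^-=-V^+=F(x)\psi(t),\qquad \av{F}=0.
\end{equation}
All solutions are strong, that is, $\W\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$.

Let $K(\W):=\frac12\|\W\|^2$. Since $U=0$ and $V_y=-U_x=0$ on the walls, viscous stresses do no work there. The power delivered by the actuators is
\[
\Pi:=\int_\T\Big(p+\frac{V^2}{2}\Big)V\Big|_{y=0}dx-\int_\T\Big(p+\frac{V^2}{2}\Big)V\Big|_{y=1}dx .
\]
For \eqref{pattern}, this is $\psi\int F\,[p|_{y=0}+p|_{y=1}]\,dx+\psi^3\int F^3dx$, the cubic polynomial of \cite{BKW} up to an overall sign. We define the net work, the dissipation and the size of the inputs by
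\[
\mathcal{A}:=\int_0^T\Pi\,dt,\qquad \D:=\nu\int_0^T\|\nabla\W\|^2dt,\qquad N^2:=\int_0^T\!\!\int_\T\big(|V^-|^2+|V^+|^2\big)\,dx\,dt .
\]
Energy received by the actuators counts negatively in $\mathcal{A}$. The energy balance reads
\begin{equation}\label{balance}
\mathcal{A}=K(\W(T))-K(\W(0))+\D-a\int_0^T\!\!\int_\Omega U .
\end{equation}
By Poincar\'e's inequality, the last term is $O(\sqrt{T\D/R})$. Given two states $\W^0$ and $\W^1$, our goal is to bring the flow from $\W^0$ close to $\W^1$ with $\D$ as small as possible.

\subsection{Main results}

\begin{theorem}\label{thm1}
Fix $L>0$, $a_0\geq0$ and two states $\W^0,\W^1$. There are constants $C$ and $R_0$ with the following property. For every $R\geq R_0$, there are a time $T\leq C/\log R$ and inputs $V^\pm\in C_c^\infty((0,T)\times\T)$, with $\av{V^-}=\av{V^+}$, such that the solution of \eqref{NS}-\eqref{BC} starting from $\W^0$ satisfies
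\begin{equation}\label{main}
\D+\|\W(T)-\W^1\|^2\leq C\,\frac{\log^2R}{R}.
\end{equation}
Moreover, $\mathcal{A}=K(\W^1)-K(\W^0)+O(R^{-1/2}\log R)$. If $\W^1=0$, the remainder is $O(R^{-1}\log^2R)$.
\end{theorem}

The next result shows that the power of $R$ in the bound on $\D$ is optimal, and that it cannot be attained without cross-flow. We denote the flow rate by $M(\W):=\int_0^1\av{U}\,dy$.

\begin{theorem}\label{thm2}
Fix $L>0$, $a_0\geq0$, $\bar T>0$ and two states with $m_*:=|M(\W^1)-M(\W^0)|>0$. There are constants $c>0$ and $R_0$ with the following property. Let $R\geq R_0$ and $T\leq\bar T$, and let $\W$ solve \eqref{NS}-\eqref{BC} with $\W(0)=\W^0$ and $\|\W(T)-\W^1\|\leq\sqrt L\,m_*/4$.
\begin{itemize}
\item[(a)] For arbitrary inputs, $\D\geq c/R$ and $\D\geq c/(1+N)$.
\item[(b)] If $\av{V^\pm}=0$ at all times, then $\D\geq cR^{-1/3}$.
\item[(c)] If the inputs have the form \eqref{pattern} with $F\in H^1(\T)$, and $K(\W(t))\leq\bar K$ on $[0,T]$, then $\D\geq c'$. The constant $c'>0$ depends also on $F$ and $\bar K$, but not on $R$ or $\psi$.
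\end{itemize}
\end{theorem}

The choice $\W^1=\bar\W$ corresponds to laminarizing the flow. The following case isolates the recovery of energy.

\begin{example}
Let $a_0=0$, $\W^0=(4y(1-y),0)$ and $\W^1=0$. The obvious way to stop this flow is to flush it with uniform inputs $V^-=V^+=\psi(t)$. The solution then stays independent of $x$, and $\Pi=L\psi\dot\psi$. Once the inputs are switched off, $\mathcal{A}=0$, so all the energy removed has become heat. With the inputs of Theorem \ref{thm1}, the actuators instead receive the fraction $1-O(R^{-1}\log^2R)$ of the initial energy.
\end{example}

\begin{remark}
Theorem \ref{thm1} describes what ideal, regenerative actuators can achieve, and its inputs are large. When the flow rates differ this is unavoidable, since Theorem \ref{thm2}(a) and \eqref{main} force $N\geq cR/\log^2R$ for large $R$. If both states vanish near the walls, the proof also gives the bound $C/R$ in \eqref{main}, with $T\leq1$. This matches Theorem \ref{thm2}(a) up to a constant.
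\end{remark}

\begin{remark}
Theorem \ref{thm2}(c) holds whatever the cubic mean of $F$, and whatever law generates $\psi$. The particular law of \cite{BKW} has a further limitation. In the notation of that paper, it imposes $\Psi^3+\beta\Psi+\frac{2\sqrt3}{9}|\beta|^{3/2}\leq-\alpha E$, where $\Psi$ is a fixed multiple of $\psi$ and $E=K(\W-\bar\W)$. Young's inequality gives $|\beta\Psi|\leq|\Psi|^3+\frac{2\sqrt3}{9}|\beta|^{3/2}$. Together with \eqref{trace} below, applied to $\W-\bar\W$, this yields $\alpha E\leq2|\Psi|^3\leq C_FE^{3/2}$. Hence no solution of that closed loop enters the range $0<E<\alpha^2/C_F^2$.
\end{remark}

\section{Proof of the Main Results}

\subsection{Reference flows}

We start with a cutoff that will be used twice. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. A smooth divergence-free field $\mathbf{f}$ that is tangent to the walls has the form $\nabla^\perp\theta$, where $\theta$ is periodic and takes constant values $\theta^-$ at $y=0$ and $\theta^+$ at $y=1$. For $0<\eta\leq\frac12$, let
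\[
\mathcal{K}_\eta\mathbf{f}:=\nabla^\perp\Big[\chi\Big(\frac y\eta\Big)(\theta-\theta^-)+\chi\Big(\frac{1-y}{\eta}\Big)(\theta-\theta^+)\Big].
\]
This field depends linearly on $\mathbf{f}$. It is supported within distance $\eta$ of the walls, and equals $\mathbf{f}$ within distance $\eta/2$. By Taylor's formula, for $j=0,1,2$,
\begin{equation}\label{kato}
|\nabla^j\mathcal{K}_\eta\mathbf{f}|\leq C\eta^{-j}\|\mathbf{f}\|_{C^3},\qquad\text{and}\qquad|\nabla^j\mathcal{K}_\eta\mathbf{f}|\leq C\eta^{1-j}\|\mathbf{f}\|_{C^3}\ \text{ if $\mathbf{f}$ is a state.}
\end{equation}

A \emph{reference flow} on $[0,T]$ consists of a Lipschitz function $\delta:[0,T]\to(0,\frac14]$ and a bounded, Lipschitz, divergence-free field $\Z$ on $[0,T]\times\Cyl$, with two properties.
\begin{itemize}
\item[(R1)] $Z_1=0$ in a fixed neighborhood of the walls. Near $t=0$ and near $t=T$, the field $\Z$ is independent of $t$ and compactly supported in $\Omega$.
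\item[(R2)] $\av{Z_1}(t,y)=0$ for $y\leq\delta(t)$ and for $y\geq1-\delta(t)$.
\end{itemize}
We call $\Omega_{\delta(t)}$ the \emph{core}, and the rest of $\Omega$ the \emph{wall layers}. Let
\[
\Lambda:=\int_0^T\|\nabla\Z\|_{L^\infty(\Omega_{\delta(t)/2})}\,dt,\qquad
\mathcal{E}:=\inf_{q\in L^2(0,T;H^1(\Omega))}\int_0^T\|\Z_t+(\Z\cdot\nabla)\Z+\nabla q\|^2_{L^2(\Omega_{\delta(t)})}\,dt .
\]
The residual $\mathcal{E}$ is measured in the core only. In the wall layers, $\Z$ need not satisfy any equation of motion.

\begin{proposition}\label{prop1}
Let $(\Z,\delta)$ be a reference flow with $T\leq1$, let $\W^0$ be a state, and let $\nu,\varepsilon>0$. There are inputs $V^\pm\in C_c^\infty((0,T)\times\T)$, with $\av{V^-}=\av{V^+}$, such that the solution starting from $\W^0$ satisfies
\begin{equation}\label{track}
\D+\|\W(T)-\Z(T)\|^2\leq Ce^{2\Lambda}\Big[\|\W^0-\Z(0)\|^2+\mathcal{E}+a^2L+\nu\int_0^T\|\nabla\Z\|^2dt+\varepsilon\Big],
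\end{equation}
where $C$ is an absolute constant.
\end{proposition}

The next two subsections prove Proposition \ref{prop1}. We then construct a reference flow that makes the right-hand side small.

\subsection{Error dynamics}

We first reduce to smooth data. Extend $\Z$ and $\delta$ to be constant in time outside $[0,T]$, and mollify $\Z$ in $(t,x,y)$ at a small scale $\varepsilon'$. Replace $\delta$ by a smooth function lying between $\delta-2c_1\varepsilon'$ and $\delta-c_1\varepsilon'$, where $c_1:=1+\operatorname{Lip}\delta$. Properties (R1) and (R2) are preserved. As $\varepsilon'\to0$, the mollified fields converge uniformly, and their first derivatives stay bounded and converge in $L^2((0,T)\times\Omega)$. The bracket in \eqref{track} therefore increases by at most $o(1)$. The quantity
\[
\lambda(t):=\|\nabla\Z\|_{L^\infty(\Omega_{\delta(t)})},
\]
computed for the new pair, has integral at most $\Lambda+o(1)$. It thus suffices to prove \eqref{track} for smooth $\Z$ and $\delta$, with $\int\lambda$ in place of $\Lambda$. We fix a smooth $q$ that attains the infimum in $\mathcal{E}$ up to $\varepsilon$.

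Given $\mu>0$, choose a smooth $1$-periodic function $Y_0$ with range $[-1,1]$. We require that it vanish near the integers, and be nonzero on a set of measure at most $\mu$ in each period. For an integer $n\geq1$, define the vertical displacement and the set of rest times by
\[
Y(t):=\delta(t)\,Y_0(nt/T),\qquad Q:=\{t\in[0,T]:Y(t)=0\}.
\]
The complement of $Q$ has measure at most $\mu$.

Since $|Y|\leq\delta$, property (R2) shows that $Z_1(t,\cdot,j-Y(t))$ has zero mean for $j=0,1$. Let $h(t,\cdot)$ be the harmonic function in $\Omega$ whose value on the wall $y=j$ is the zero-mean primitive of $-Z_1(t,\cdot,j-Y(t))$. We set
\[
\Sv(t,x,y):=\Z(t,x,y-Y(t))+\nabla h(t,x,y).
\]
This field is smooth and divergence-free, and $S_1=0$ on the walls. For $t\in Q$, property (R1) gives $h=0$ and $\Sv=\Z$. The inputs are
\begin{equation}\label{inputs}
\boxed{V^-:=\dot Y+S_2|_{y=0},\qquad V^+:=\dot Y+S_2|_{y=1}}
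\end{equation}
They are smooth, have equal means, and vanish near $t=0$ and $t=T$. By the standard two-dimensional theory, there is a unique strong solution starting from $\W^0$. We write it as
\[
\W=\dot Y\e_2+\Sv+\z .
\]
The error $\z$ is divergence-free and vanishes on the walls. Moreover, $\z(0)=\W^0-\Z(0)$ and $\z(T)=\W(T)-\Z(T)$.

Let $D_t:=\partial_t+\dot Y\partial_y$. We have $D_t\Sv=\Z_t(t,x,y-Y)+\nabla D_th$, and $\ddot Y\e_2$ is a gradient. Absorbing both gradients into a pressure $\pi$, we obtain
\begin{equation}\label{error}
D_t\z+((\Sv+\z)\cdot\nabla)\z+(\z\cdot\nabla)\Sv-\nu\Delta\z+\nabla\pi=-\mathbf{g}+\nu\Delta\Sv,
\end{equation}
where
\[
\mathbf{g}:=\Z_t(t,x,y-Y)+(\Sv\cdot\nabla)\Sv+\nabla q-a\e_1 .
\]
Below, $C_*$ denotes constants that may depend on all the data, including $\nu$ and $\Z$, but not on $n$, $\mu$ or $Y_0$. The fields $\mathbf{g}$, $\Sv$, $\nabla\Sv$ and $\Delta\Sv$ involve $Y$ but not its derivatives, so they are bounded by $C_*$.

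\subsection{$L^2$ energy estimate}

\subsubsection{\underline{Contribution of the cross-flow}}

The only large coefficient in \eqref{error} is $\dot Y$. It does not enter the energy identity, because $(\partial_y\z,\z)=0$. Testing \eqref{error} with $2\z$ gives
\begin{equation}\label{energy}
\frac{d}{dt}\|\z\|^2+\nu\|\nabla\z\|^2\leq-2\big((\z\cdot\nabla)\Sv+\mathbf{g},\z\big)+\nu\|\nabla\Sv\|^2 .
\end{equation}
By Gronwall's lemma,
\begin{equation}\label{apriori}
\sup_{[0,T]}\|\z\|^2+\int_0^T\|\nabla\z\|^2dt\leq C_* .
\end{equation}

\subsubsection{\underline{Contribution of the wall layers}}

The bound \eqref{apriori} forces the error out of the region that is swept through the walls.

\begin{lemma}\label{lem}
For fixed $Y_0$, we have $\int_Q\|\z\|^2_{L^2(\Omega\setminus\Omega_{\delta(t)})}\,dt\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $I\subset[0,T]$ be a closed interval, and let $d:=\min_I\delta$. Take a smooth vector field $\bphi$ on $\Cyl$ with compact support in $\T\times(0,d)$. Put $\bphi^Y(x,y):=\bphi(x,y-Y)$ and
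\[
X(t):=\big(\z(t),\bphi^{Y(t)}\big).
\]
We first show that $X\to0$ in $L^2(I)$. In this proof, $C$ may depend on the data, on $Y_0$ and on $\bphi$, but not on $n$ or $\eta$.

For $|Y|\leq\frac14$, let $\phi^Y$ be the zero-mean solution of the Neumann problem that makes $\bphi^Y-\nabla\phi^Y$ divergence-free in $\Omega$ and tangent to the walls. It is smooth in $(Y,x,y)$. We define
\[
\mathbf{r}^Y:=\mathcal{K}_\eta(\bphi^Y-\nabla\phi^Y),\qquad \bzeta:=\bphi^{Y(t)}-\nabla\phi^{Y(t)}-\mathbf{r}^{Y(t)} .
\]
The field $\bzeta$ is divergence-free and compactly supported in $\Omega$. By \eqref{kato} and linearity, $|\mathbf{r}^Y|+|\partial_Y\mathbf{r}^Y|\leq C$ and $|\partial_y\mathbf{r}^Y|\leq C/\eta$. Since $\z$ is orthogonal to gradients,
\begin{equation}\label{close}
|X-(\z,\bzeta)|=|(\z,\mathbf{r}^Y)|\leq C\sqrt\eta .
\end{equation}

Next, $\frac{d}{dt}(\z,\bzeta)=(D_t\z,\bzeta)+(\z,D_t\bzeta)$. Testing \eqref{error} with $\bzeta$, moving all derivatives off $\z$, and using \eqref{apriori}, we find $|(D_t\z,\bzeta)|\leq C_\eta$, with $C_\eta$ independent of $n$. For the other term, $D_t\bphi^{Y(t)}=0$ and $D_t\nabla\phi^{Y(t)}$ is a gradient. As $|\dot Y|\leq Cn$ and $\z$ vanishes on the walls,
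\[
|(\z,D_t\bzeta)|=|\dot Y|\,\big|\big(\z,(\partial_Y+\partial_y)\mathbf{r}^Y\big)\big|\leq\frac{Cn}{\eta}\int_{\Omega\setminus\Omega_\eta}|\z|\leq Cn\sqrt\eta\,\|\nabla\z\| .
\]

Every period $I_j:=[jT/n,(j+1)T/n]$ that lies in $I$ contains a time at which $Y=-\delta\leq-d$. At that time, $\bphi^Y$ vanishes in $\Omega$, so $X=0$. Combining this with \eqref{close} and the last two bounds, we get
\[
\sup_{I_j}|X|\leq C\sqrt\eta+\frac{C_\eta}{n}+Cn\sqrt\eta\int_{I_j}\|\nabla\z\|\,dt .
\]
We multiply by $T/n$ and sum over $j$. Since $X$ is bounded, the incomplete periods at the ends of $I$ contribute $O(1/n)$. By \eqref{apriori}, $\limsup_n\int_I|X|\leq C\sqrt\eta$. As $\eta$ is arbitrary, $X\to0$ in $L^1(I)$, and hence in $L^2(I)$.

Now choose an orthonormal basis $(\bphi_i)$ of $L^2(\T\times(0,d))^2$ made of such test fields. By Rellich's theorem, for each $\varepsilon'>0$ there is an index $i_0$, independent of $\z$, such that
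\[
\|\z\|^2_{L^2(\T\times(0,d))}\leq\sum_{i\leq i_0}(\z,\bphi_i)^2+\varepsilon'\|\nabla\z\|^2 .
\]
On $Q$ we have $\bphi_i^{Y(t)}=\bphi_i$. It follows that $\int_{I\cap Q}\|\z\|^2_{L^2(\T\times(0,d))}\,dt\to0$. The same argument applies to $\T\times(1-d,1)$, using the times at which $Y=\delta$.

Finally, divide $[0,T]$ into finitely many intervals on which $\delta-d\leq\varepsilon'$. What remains of the wall layers consists of two strips of width at most $\varepsilon'$. On each of them, $\int|\z|^2\leq\varepsilon'\|\nabla\z\|^2$. The lemma follows from \eqref{apriori}.
\end{proof}

\subsubsection{\underline{Contribution of the core}}

For $t\in Q$ we have $\Sv=\Z$, and we split the inner product in \eqref{energy} between the core and the wall layers. For $t\notin Q$, we bound the right-hand side of \eqref{energy} by $C_*$. In both cases,
\[
\frac{d}{dt}\|\z\|^2+\nu\|\nabla\z\|^2\leq(2\lambda+1)\|\z\|^2+\|\Z_t+(\Z\cdot\nabla)\Z+\nabla q-a\e_1\|^2_{L^2(\Omega_\delta)}+\nu\|\nabla\Z\|^2+\varrho,
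\]
where $\varrho:=C_*\|\z\|_{L^2(\Omega\setminus\Omega_\delta)}$ on $Q$ and $\varrho:=C_*$ elsewhere. Lemma \ref{lem} gives $\limsup_n\int_0^T\varrho\leq C_*\mu$. Since the cross-flow has no gradient, we also have
\[
\D\leq2\nu\int_0^T\|\nabla\z\|^2dt+2\nu\int_0^T\|\nabla\Z\|^2dt+C_*\mu .
\]
We choose first $\mu$ with $C_*\mu\leq\varepsilon/2$, and then $n$ with $\int_0^T\varrho\leq\varepsilon$. Gronwall's lemma now yields \eqref{track}, and Proposition \ref{prop1} is proved.

\subsection{An inviscid flow in the core}

It remains to remove the vorticity from the core while respecting (R2). In the following statement, the constants are uniform in $\alpha$ and $\delta_0$.

\begin{proposition}\label{prop2}
There are constants $\epsilon_1>0$, $T_*\geq1$ and $C$, depending only on $L$, with the following property. Let $0<\alpha\leq\frac12$, $0<\delta_0\leq\frac18$, and $\ell(t):=\delta_0+t/(8T_*)$. Let $\w^0$ be a smooth divergence-free field supported in $\{2\delta_0\leq y\leq1-2\delta_0\}$, with $\|\curl\w^0\|_{C^\alpha}\leq\epsilon_1\alpha$. Then there is a Lipschitz divergence-free field $\G$ on $[0,T_*]\times\Cyl$, with $|\G|+|\nabla\G|\leq C$, such that:
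\begin{itemize}
\item[(i)] $\G_t+(\G\cdot\nabla)\G$ is a gradient in $\{y<1-\ell(t)\}$;
\item[(ii)] $\av{G_2}$ is constant, and $\av{G_1}=0$ for $y\leq\ell(t)$ and for $y=1-\ell(t)$;
\item[(iii)] $\G(0)-\w^0$ is a gradient in $\{y<1-\ell(0)\}$, and $\G(T_*)$ is a gradient in $\{y<1-\ell(T_*)\}$.
\end{itemize}
\end{proposition}

We prove this in a moving frame in which the upper edge of the core is the line $y=0$. The initial vorticity becomes $\omega_0(x,y):=\curl\w^0(x,y+1-\delta_0)$. It has zero integral and is supported in $\{-1+3\delta_0\leq y\leq-\delta_0\}$. In this subsection, all constants depend only on $L$.

\subsubsection{\underline{The flushing flow}}

Choose $k\in\frac{2\pi}{L}\mathbb{N}$ with $2e^{-k/2}\leq\frac14$. Choose a smooth function $f$ with $f(y)=\frac2ke^{ky}$ for $y\leq0$ and $f(y)=0$ for $y\geq1$. With $\sigma:=1+\sup|f'|$, we set
\[
H:=\sigma y-x-f(y)\sin kx,\qquad \B:=\nabla^\perp H=\big(\sigma-f'(y)\sin kx,\ 1+kf(y)\cos kx\big).
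\]
The field $\B$ is periodic, and it is irrotational for $y\leq0$. It satisfies $\av{\B}=(\sigma,1)$ and $B_1\geq1$ everywhere, and $B_2\geq\frac34$ for $y\leq-\frac12$. Along a trajectory lifted to the plane, $H$ is constant and $\dot x\geq1$. Therefore $\sigma(y(t)-y(0))\geq t-2\sup|f|$. We can thus fix $T_0\geq1$ such that every trajectory starting in $\{|y|\leq1\}$ lies in $\{y\geq2\}$ for $t\geq T_0$. We put $T_*:=T_0+2$.

Some streamlines dip below $y=0$ and come back. Indeed, at the point $(4\pi/(3k),0)$ we have $B_2=0$ and $\partial_xB_2>0$. Near this point the streamlines are strictly convex graphs over $x$, and one of them is tangent to $y=0$. Those just below it enter $\{y<0\}$ transversally, and leave transversally after a time $\tau>0$. This time is a smooth function of $H$, and it tends to zero at the tangent streamline. Hence $d\tau/dH\neq0$ on some streamline that is as close as we like to the tangent one. Let $\tau_0$ be its transit time.

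Near that streamline, we use as coordinates the transit time $\tau$ and the time $s$ elapsed since entry. For a small $b>0$, they describe a tube
\[
\mathcal{T}:=\{|\tau-\tau_0|<3b,\ -b<s<\tau+b\}\subset\{|y|<\tfrac12\},
\]
in which $|s|\leq1$, and in which $y\leq0$ exactly when $0\leq s\leq\tau$. The coordinates extend smoothly to a neighborhood of $\overline{\mathcal{T}}$. We fix $\rho\in C_c^\infty((\tau_0-b,\tau_0+b))$ with $\int\rho=1$. We also fix $\kappa\in C_c^\infty(\mathcal{T})$ equal to $1$ near $\{|\tau-\tau_0|\leq2b,\ 0\leq s\leq\tau\}$.

\subsubsection{\underline{Contribution of the initial vorticity}}

For a small constant $\epsilon_0$, let $\mathcal{S}$ be the set of continuous divergence-free fields $\w$ on $[0,T_*]\times\Cyl$ such that
\[
\|\w(t)\|_{C^{1,\alpha}(\Cyl)}\leq\epsilon_0,\qquad\|\w(t)-\w(t')\|_{L^\infty}\leq\epsilon_0|t-t'|^\alpha\qquad\text{for all }t,t'.
\]
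This set is convex, and it is compact for locally uniform convergence. We extend its elements to be constant in time outside $[0,T_*]$.

For $\w\in\mathcal{S}$, let $\Phi(t';t,P)$ be the position at time $t'$ of the particle of $\B+\w$ that is at $P$ at time $t$. This flow preserves area. For $|t-t'|\leq T_*$, it is within $C\epsilon_0$ of the flow of $\B$, and its first derivatives are bounded by $C$ in $C^\alpha$, jointly in $(t',t,P)$. For $\nabla_P\Phi$, this follows from the variational equation and the group property. For the time derivatives, it follows from
\[
\partial_{t'}\Phi=(\B+\w)(t',\Phi),\qquad\partial_t\Phi=-\nabla_P\Phi\,(\B+\w)(t,P).
\]

We transport the initial vorticity and record how much of it lies below the edge:
\[
\omega^a(t,P):=\omega_0(\Phi(0;t,P)),\qquad J(t):=\int_{\{y<0\}}\omega^a(t).
\]
Then $J'=-\int_\T(B_2+w_2)\,\omega^a|_{y=0}\,dx$. The function $J$ vanishes near $t=0$. If $\epsilon_0$ is small, $\omega^a(t)$ is supported in $\{y\geq1\}$ for $T_0\leq t\leq T_*$, so $J$ vanishes there as well. Extending $J$ by zero, we have
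\begin{equation}\label{Jbound}
\|\omega^a\|_{C^\alpha([0,T_*]\times\Cyl)}+\|J\|_{C^{1,\alpha}(\mathbb{R})}\leq C\|\omega_0\|_{C^\alpha}.
\end{equation}
The mean slip that $\omega^a$ induces on the edge is $-J/L$, and we now cancel it.

\subsubsection{\underline{Contribution of the injected vorticity}}

Consider the particle located at $P=(\tau,s)\in\mathcal{T}$ at time $t$. When $\w=0$, it crosses $y=0$ transversally at the times $t-s$ and $t-s+\tau$. For small $\epsilon_0$, the implicit function theorem gives locally unique crossing times
\[
\tin(t,P)=t-s+O(\epsilon_0),\qquad\tout(t,P)=t-s+\tau+O(\epsilon_0).
\]
Their first derivatives in $(t,P)$ are bounded by $C$ in $C^\alpha$. Both times are constant along a trajectory while it remains in $\mathcal{T}$. We have $\tin=t$ on the entry segment $\{s=0\}$, and $\tout=t$ on the exit segment $\{s=\tau\}$. In $\mathcal{T}\cap\{y\leq0\}$ the particle has already entered, so $\tin\leq t$. We define
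\begin{equation}\label{inject}
\boxed{\Theta:=J(\tin)\,\rho(\tout-\tin),\qquad\omega^b:=\pm\,\kappa\,\det(\nabla\Theta,\nabla\tout)}
\end{equation}
with $\omega^b:=0$ outside $\mathcal{T}$. The sign is fixed below. This vorticity has four properties.

First, \eqref{Jbound} gives $\|\omega^b\|_{C^\alpha([0,T_*]\times\Cyl)}\leq C\|\omega_0\|_{C^\alpha}$.

Second, $\Theta$ and $\tout$ are transported by an area-preserving flow, and so their Jacobian is transported too. For small $\epsilon_0$, this Jacobian vanishes where $|\tau-\tau_0|\geq\frac32b$. Thus $\kappa=1$ near the part of its support that lies in $\{y\leq0\}$. It follows that $\omega^b_t+\nabla\cdot((\B+\w)\omega^b)$ is a bounded function supported in $\mathcal{T}\cap\{y>0\}$.

Third, $\omega^b(0)=0$ in $\{y\leq0\}$, because $\tin\leq0$ there. Also $\omega^b(T_*)=0$, because $\tin\geq T_*-2=T_0$ at that time.

Fourth, Green's formula, which holds for $C^1$ functions, gives
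\[
\int_{\mathcal{T}\cap\{y<0\}}\det(\nabla\Theta,\nabla\tout)=\oint\Theta\,d\tout .
\]
The two sides of the tube do not contribute, since $\Theta=0$ there. The exit segment does not contribute, since $\tout$ is constant on it. Along the entry segment, $\Theta=J(t)\rho(\tout-t)$, and $\tout-t$ runs across the whole support of $\rho$. The integral is therefore $\pm J(t)$, with a sign that depends only on the orientation of the tube. We choose the sign in \eqref{inject} so that $\omega:=\omega^a+\omega^b$ satisfies
\begin{equation}\label{circ}
\int_{\{y<0\}}\omega(t)=0\qquad\text{for all }t\in[0,T_*].
\end{equation}

\subsubsection{\underline{The fixed point}}

Let $\BS\omega$ be the bounded divergence-free field on $\Cyl$ that has curl $\omega$ and tends to zero as $y\to-\infty$. Its average in $x$ is $(-\int_{-\infty}^y\av{\omega},0)$. The operator $\BS$ is a convolution, whose kernel is bounded away from the origin and differs from the planar Biot-Savart kernel by a smooth function near it. Our vorticities are supported in a fixed compact set, so
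\begin{equation}\label{schauder}
\|\BS\omega\|_{L^\infty}\leq C\|\omega\|_{L^\infty},\qquad\|\BS\omega\|_{C^{1,\alpha}}\leq\frac C\alpha\|\omega\|_{C^\alpha}\qquad(0<\alpha\leq\tfrac12).
\end{equation}
The second bound is the H\"older estimate for the Newtonian potential \cite[Lemma 4.4]{GT}. Its dependence on $\alpha$ comes from the integrals $\int_0^1r^{\alpha-1}dr=1/\alpha$ and $\int_1^\infty r^{\alpha-2}dr\leq2$ in the proof.

We have shown that $\|\omega\|_{C^\alpha([0,T_*]\times\Cyl)}\leq C\epsilon_1\alpha$. By \eqref{schauder}, the map $\w\mapsto\BS\omega$ sends $\mathcal{S}$ into itself once $\epsilon_1$ is small. This map is also continuous. Indeed, convergence in $\mathcal{S}$ implies locally uniform convergence of $\nabla\w$, by interpolation. Then $\Phi$, $\tin$, $\tout$ and $J$ converge locally in $C^1$, and $\omega$ converges uniformly. The Schauder-Tychonoff theorem gives a fixed point $\w=\BS\omega$.

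The time derivative of $\omega$ is $-\nabla\cdot((\B+\w)\omega)$ plus a bounded function with compact support. By \eqref{schauder}, $\w_t$ is bounded, so $\w$ is Lipschitz in all variables.

In $\{y<0\}$, the vorticity of $\B+\w$ is $\omega$, and it is transported. Hence $\w_t+((\B+\w)\cdot\nabla)(\B+\w)$ is curl-free there. The average of its first component is $\av{w_1}_t-\av{(B_2+w_2)\omega}$, which vanishes for $y<-1$. This field is therefore a gradient in $\{y<0\}$.

By \eqref{circ}, $\av{w_1}=0$ at $y=0$. Since $B_2+w_2\geq\frac12$ for $y\leq-\frac12$, the vorticity vanishes for $y<\min\{-1+3\delta_0+\frac t2,-\frac12\}$. In particular, $\av{w_1}=0$ for $y\leq-1+2\ell(t)$.

We return to the frame of the channel by the Galilean transformation
\[
\G(t,x,y):=(\B+\w)\big(t,\,x+\sigma t,\,y-1+\ell(t)\big)-\Big(\sigma,\frac1{8T_*}\Big).
\]
The last two paragraphs give (i) and (ii). The two fields in (iii) are curl-free in the stated regions, and their first components have zero average for $y\leq\delta_0$. They are therefore gradients. This proves Proposition \ref{prop2}.

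\subsection{Proof of Theorem \ref{thm1}}

For large $R$, we choose
\[
\delta_0:=\frac1R,\qquad\alpha:=\frac1{\log R},\qquad\tilde\W^i:=\W^i-\mathcal{K}_{4\delta_0}\W^i\quad(i=0,1),
\]
and extend $\tilde\W^i$ by zero. These fields are supported in $\{2\delta_0\leq y\leq1-2\delta_0\}$. By \eqref{kato} and interpolation,
\[
\|\W^i-\tilde\W^i\|^2\leq C\delta_0^3,\qquad\|\curl\tilde\W^i\|_{C^\alpha}\leq C\delta_0^{-\alpha}=Ce .
\]
Let $A:=C_1\log R$, with $C_1$ large enough for Proposition \ref{prop2} to apply to both $\tilde\W^0/A$ and $-\tilde\W^1/A$.

Let $\G$ be the flow associated with $\tilde\W^0/A$, and write $\G=\av{\G}+\nabla^\perp\theta$ with $\av{\theta}=0$. We straighten its streamlines near the walls by setting
\begin{align*}
\hat y(t,y)&:=y-y\,\chi\Big(\frac{2y}{\ell(t)}\Big)+(1-y)\,\chi\Big(\frac{2(1-y)}{\ell(t)}\Big),\\
\hat\Z&:=\big(\av{G_1}\mathbf{1}_{\{y<1-\ell(t)\}},\ \av{G_2}\big)+\nabla^\perp\big[\theta(t,x,\hat y(t,y))\big].
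\end{align*}
We have $\hat y=y$ in $\Omega_{\ell/2}$ and $\partial_y\hat y=0$ outside $\Omega_{\ell/4}$. Everywhere, $|\partial_y\hat y|\leq C$ and $|\partial_y^2\hat y|\leq C/\ell$. By (ii), the field $\hat\Z$ is bounded, Lipschitz and divergence-free. It equals $\G$ in $\Omega_\ell$, satisfies (R2) with $\delta=\ell$, and has zero first component outside $\Omega_{\ell/4}$. Its gradient is bounded by $C$ in $\Omega_{\ell/2}$ and by $C/\ell$ elsewhere. Hence $\|\nabla\hat\Z\|^2\leq C/\ell$.

We now rescale, setting $\Z(t):=A\hat\Z(At)$ and $\delta(t):=\ell(At)$ for $0\leq t\leq T_*/A$. By (i), this piece contributes nothing to $\mathcal{E}$; the pressure is Lipschitz in space, and we extend it independently of $y$ above the core. The piece contributes at most $C$ to $\Lambda$, and
\begin{equation}\label{cost}
\int_0^{T_*/A}\|\nabla\Z\|^2dt\leq CA\int_0^{T_*}\frac{dt}{\ell(t)}\leq CA\log\frac1{\delta_0}\leq C\log^2R .
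\end{equation}

We add three short pieces, each of duration $\varepsilon'$, on which $\delta$ is frozen. Before the main piece, we hold $\Z=\tilde\W^0$, and then interpolate linearly from $\tilde\W^0$ to $A\hat\Z(0)$. After it, we interpolate linearly from $A\hat\Z(T_*)$ to $0$. The conditions on $Z_1$ in (R1) and (R2) are linear, so they persist. By (iii), $\Z_t$ is a gradient in the core on these pieces. At fixed $R$, their contributions to $\mathcal{E}$, $\Lambda$ and $\int\|\nabla\Z\|^2$ are therefore $O(\varepsilon')$. We obtain a path from $\tilde\W^0$ to $0$ of duration $T':=T_*/A+3\varepsilon'$.

The same construction gives a path $(\Z',\delta')$ from $-\tilde\W^1$ to $0$, with the same duration and the same final layer thickness. We continue the first path on $[T',2T']$ by $-\Z'(2T'-t)$ and $\delta'(2T'-t)$. This reversal leaves the Euler residual unchanged. For small $\varepsilon'$, the result is a reference flow from $\tilde\W^0$ to $\tilde\W^1$ with
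\[
T\leq\frac{C}{\log R}\leq1,\qquad\Lambda\leq C,\qquad\mathcal{E}\leq\frac1R,\qquad\int_0^T\|\nabla\Z\|^2dt\leq C\log^2R .
\]
Proposition \ref{prop1}, with $\varepsilon=1/R$, gives \eqref{main}. The statements on $\mathcal{A}$ follow from \eqref{balance}, since
\[
|K(\W(T))-K(\W^1)|\leq\|\W^1\|\,\|\W(T)-\W^1\|+\tfrac12\|\W(T)-\W^1\|^2 .
\]
If both states vanish near the walls, no cutoff is needed. We can then take $\delta_0$, $\alpha$ and $A$ independent of $R$, and the logarithms in \eqref{cost} disappear. \qed

\subsection{Proof of Theorem \ref{thm2}}

The mean profile $m:=\av{U}$ vanishes on the walls and satisfies
\begin{equation}\label{mean}
m_t+\av{UV}_y-\nu m_{yy}=a .
\end{equation}
Let $m^0$ and $m^1$ be the mean profiles of the two states. The assumption on $\W(T)$ gives $\int_0^1|m(T)-m^1|\,dy\leq m_*/4$.

\subsubsection{\underline{Dissipation in the bulk}}

Choose a smooth function $\Xi$ that vanishes near $0$, has bounded first and second derivatives, and satisfies $|\Xi(r)-r|\leq m_*/8$ for all $r$. Then $\int_0^1\Xi(m)\,dy$ changes by at least $m_*/2$ between the times $0$ and $T$. By incompressibility,
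\[
\av{UV}_y=\av{V}m_y+\av{(V-\av{V})U_y}.
\]
We multiply \eqref{mean} by $\Xi'(m)$ and integrate in $y$. The cross-flow term and the boundary terms vanish. Since $\|V-\av{V}\|\leq C\|V_x\|$, we obtain
\[
\Big|\frac{d}{dt}\int_0^1\Xi(m)\,dy\Big|\leq C\|\nabla\W\|^2+Ca .
\]
Thus $m_*/2\leq CR\D+C/R$, and $\D\geq c/R$ for large $R$.

\subsubsection{\underline{Dissipation at the walls}}

For $0<\eta<\frac12$, let $\phi(y):=\min\{1,y/\eta,(1-y)/\eta\}$. For $y\leq\eta$, the boundary conditions give
\[
\|U(\cdot,y)\|_{L^2(\T)}\leq\sqrt\eta\,\|\nabla\W\|,\qquad\|V(\cdot,y)\|_{L^2(\T)}\leq\|V^-\|_{L^2(\T)}+\sqrt\eta\,\|\nabla\W\|,
\]
and similarly near the top wall. Testing \eqref{mean} with $\phi$ and integrating in time, we find
\[
\Big|\int_0^1(m(T)-m^0)\,\phi\,dy\Big|\leq C\Big[N\sqrt{\frac{\eta\D}{\nu}}+\frac{\eta\D}{\nu}+\sqrt{\frac{\nu T\D}{\eta}}\Big]+aT .
\]
The left-hand side is at least $\frac34m_*-C\eta$. We take $\eta:=\nu/(1+N)$. For large $R$, this gives
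\[
\frac{m_*}{2}\leq C\big[\sqrt{(1+N)\D}+\D\big].
\]
Hence $(1+N)\D\geq c$, which completes the proof of (a).

\subsubsection{\underline{Restricted inputs}}

If $\av{V^\pm}=0$, then $\av{V}=0$ throughout the channel. The trace and Wirtinger inequalities give $N^2\leq C\int_0^T\|\nabla\W\|^2dt=CR\D$. By (a), $c\leq\D+CR^{1/2}\D^{3/2}$, and (b) follows.

For inputs of the form \eqref{pattern}, integration by parts gives
\begin{equation}\label{trace}
\psi\int_\T F^2\,dx=-\big(\W,\nabla[(1-y)F(x)]\big).
\end{equation}
Thus $N$ is bounded in terms of $F$, $\bar K$ and $\bar T$, and (c) follows from (a). \qed

\section{Conclusion and Outlook}

At high Reynolds number, a two-dimensional channel flow can be moved from any smooth state to a small neighborhood of any other, with almost all of the energy difference passing through the walls. If the flow rate has to change in bounded time, a single zero-mean pattern at bounded energy cannot do this, and the optimal power of $R$ requires a large cross-flow. Several questions remain open. We do not know whether the logarithms in \eqref{main} are needed for states such as Poiseuille flow, or whether zero-mean inputs can attain the order $R^{-1/3}$. In three dimensions, the harmonic correction $h$ can cancel both tangential components only if the wall-normal vorticity vanishes in the wall layers. \emph{Does this constraint make a definite loss unavoidable?}

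\end{document}
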